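\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\cum}{cum}

\title{On the amount of data needed for a non-conservative constraint tightening in output-feedback predictive control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust model predictive control (MPC) tightens each constraint by the worst-case effect of the disturbances. We study how closely this quantity can be bounded from $N$ input-output samples of an unknown, pre-stabilized linear system if neither the state nor the disturbance is measured. The disturbance lies in a hypercube. It is i.i.d.\ uniform during the experiment and arbitrary afterwards. Upper bounds are known on the system dimensions, on a settling time, and on the excess $d$, which is the number of disturbance channels minus the rank of their transfer matrix to the output. For $d=0$, a trace formula on the Hankel matrix of polynomially many samples gives, with high probability, a safe tightening within a factor $1+\eps$ of the model-based one. No minimum-phase or conditioning assumption is needed. Already for $d=1$, no procedure attains a constant factor on all systems with polynomially many samples. For a fixed settling time and $N$ above a polynomial threshold, the best worst-case factor is of order $1+\sqrt d/\log N$, and we give a tightening that attains it. This tightening yields a recursively feasible MPC scheme with robust constraint satisfaction.
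\end{abstract}

\section{Introduction}

Model predictive control (MPC) copes with bounded disturbances by tightening the constraints \cite{Chisci,Mayne}. Once a pre-stabilizing feedback is fixed, the margin that a constraint needs over an infinite horizon is a single number $\tau$: the $\ell_1$-norm of the impulse response from the disturbance to the constrained signal. A smaller margin is unsafe, and a larger one gives away admissible operating points. In data-driven MPC, for instance in schemes built on Willems' lemma \cite{Willems}, this number has to be bounded from data.

Berberich et al.\ \cite{Berberich} derived a data-driven tightening for measurement noise. Kl\"oppelt et al.\ \cite{Kloeppelt} treated process disturbances in a hypercube and, unlike Kerz et al.\ \cite{Kerz}, did not need recorded disturbances. For output feedback, they moved the disturbance into an input-output difference equation and named a less conservative tightening as an open problem. More recent constructions use offline state data, see Wang and Angeli \cite{Wang} and Ning \cite{Ning}, or a supplied bound on the disturbance in a difference equation, see Nguyen \cite{Nguyen}.

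With state measurements, Li et al.\ \cite{Li} proved finite-sample rates for learning both the model and the disturbance bound. With output measurements, Terzi et al.\ \cite{Terzi} estimate worst-case errors from the largest residuals. Their estimate converges from below and is multiplied by a safety factor that is assumed to be large enough. To our knowledge, it has remained open how much conservatism is unavoidable when $\tau$ is bounded from finitely many outputs.

In this paper, we show that the answer is governed by the \emph{excess} $d$, the number of disturbance channels minus the rank of their transfer matrix to the output. We assume known bounds on $d$, on the dimensions ($n$) and on a settling time ($T$). During the experiment, the disturbance is i.i.d.\ uniform, as in the example of \cite{Kloeppelt}. All guarantees hold with high probability over the data, and then for every disturbance in closed loop. The results are as follows.
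\begin{itemize}
\item If $d=0$, an explicit formula bounds $\tau$ within a factor $1+\eps$ from a number of samples polynomial in $n$, $T$ and $1/\eps$. No controllability or observability constant enters, and zeros on or outside the unit circle are allowed.
\item If $d=1$, a constant factor on all systems with $T=n+1$ needs at least $\exp((\log n)^{3/2-o(1)})$ samples. One process disturbance and one noisy sensor suffice for this. Hence, for fixed $d$, polynomially many samples give a bounded worst-case factor if and only if $d=0$.
\item For fixed $T\ge2$ and $N$ above a polynomial in $n$, the best worst-case factor is of order $1+\sqrt d/\log N$. The state-space model of \cite{Kloeppelt} with $n$ states and $p$ independent outputs has $d=n-p$, and a constant factor needs $\exp(\Omega(\sqrt{n-p}))$ samples.
\end{itemize}

Several tools come from elsewhere. Higher-order statistics are classical in blind deconvolution \cite{Lii}, and cumulant matrices in source separation \cite{Cardoso}. Anderson et al.\ \cite{Anderson} showed that recovering a mixing matrix with many more sources than sensors can take exponentially many samples. Here we estimate $\tau$ without recovering the system. Our use of the zeros of the moment generating function follows Newman \cite{Newman}. The lower bounds use moment matching, cf.\ Wu and Yang \cite{Wu}, phases that low-order moments cannot see, cf.\ Bandeira et al.\ \cite{Bandeira}, and the splitting of a smooth component from a law, cf.\ Bally and Caramellino \cite{Bally}.

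Section~\ref{sec:setup} contains the setup and the cited tools. Section~\ref{sec:mpc} constructs the tightening and the MPC scheme and proves their guarantees. The lower bounds follow in Section~\ref{sec:lower}, an example in Section~\ref{sec:example}, and open questions in Section~\ref{sec:conclusion}.

\emph{Notation:} We write $z_{[a,b]}$ for the stacked vector of $z_a,\dots,z_b$, and $H_L(z)$ for the Hankel matrix with columns $z_{[t,t+L-1]}$, $t=0,\dots,N-L$. For a symmetric matrix $K$ with eigenvalues $\mu_i$, we set $\tr\chi(\sqrt K)=\sum_i\chi(\sqrt{\max\{\mu_i,0\}})$. Moreover, $\sinc x=\sin(x)/x$, and $\cum_k$ is the $k$-th cumulant. The constants $c,c_0,c_1,\dots$ and those in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Problem setup and preliminaries}\label{sec:setup}

We consider the pre-stabilized system
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+B\nu_k+Ew_k,\qquad y_k=Cx_k+D\nu_k+Fw_k,
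\end{equation}
with the free input $\nu_k\in[-1,1]^m$, the measured output $y_k\in\mathbb R^p$, and the unmeasured disturbance $w_k\in[-1,1]^r$, which includes any sensor noise. All matrices are unknown, and the disturbance bound is absorbed in $E$ and $F$. The system has been running since the infinite past, so that
\[
y_t=\sum_{k\ge0}G_k\nu_{t-k}+z_t,\qquad z_t=\sum_{k\ge0}\Psi_kw_{t-k},
\]
with $G_0=D$, $\Psi_0=F$, and $G_k=CA^{k-1}B$, $\Psi_k=CA^{k-1}E$ for $k\ge1$. The goal is to enforce a given constraint
\begin{equation}\label{eq:con}
f^\top y_t+g^\top\nu_t\le1 .
\end{equation}
Several constraints are handled row by row with a union bound. The plant input generated by the pre-stabilizing controller can be constrained by appending it to $y$. With $h_k=\Psi_k^\top f$, the model-based tightening is
\[
\tau=\sup_w f^\top z_t=\sum_{k\ge0}\norm{h_k}_1 .
\]
We assume $\tau>0$ and write $h$ for the sequence of all entries of all $h_k$.

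\begin{definition}
The excess of \eqref{eq:sys} is $r-\rank\Psi$, where $\Psi(q)=\sum_k\Psi_kq^k$ and the rank is taken over the rational functions. The class $\mathbb S(n,d,T)$ consists of the systems whose state, input and output dimensions are at most $n$, whose excess is at most $d$, and for which $A$ has spectral radius at most $2^{-1/T}$ and
\begin{equation}\label{eq:settle}
\sum_{k\ge jT}\norm{h_k}_1\le2^{-j}\tau,\qquad j=1,2,\dots
\end{equation}
\end{definition}

The state-space model of \cite{Kloeppelt} has $E=w_{\max}I$ and $F=0$. Its excess is the state dimension minus $\rank C$, and both conditions on $T$ hold if $\norm{A^{T-1}}_\infty\le1/2$. Exact state measurements therefore give $d=0$. So does any model with invertible $F$, such as the difference equation in \cite{Kloeppelt} or an ARMAX model.

If $w$ vanishes during the experiment, the data say nothing about $E$ and $F$. Some assumption on the recorded disturbance is thus needed, and we use the following one.

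\begin{assumption}\label{as:noise}
Until the end of the experiment, all entries of all $w_k$ are independent and uniform on $[-1,1]$. Before the experiment, $\nu=0$.
\end{assumption}

\begin{definition}
A procedure chooses inputs, possibly adaptively and at random, observes $N$ outputs, and returns a number $\hat\tau$. It has conservatism $\kappa$ if, for each system in $\mathbb S(n,d,T)$, $\tau\le\hat\tau\le\kappa\tau$ holds with probability at least $3/4$. The infimum of these $\kappa$ over all procedures is $\kappa^\ast(n,d,T,N)$.
\end{definition}

We will use four known results.

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] (Poincar\'e inequality \cite{Bakry}) If $w$ has independent entries, uniform on $[-1,1]$, then $\operatorname{Var}\Phi(w)\le\Ex\norm{\nabla\Phi(w)}_2^2$ for smooth $\Phi$.
\item[(b)] (Pick's theorem \cite{Garnett}) Let $\sigma_i>0$ be finitely many distinct points and $\phi_i\in\mathbb R$. An analytic function on $\operatorname{Re}\sigma>0$ with nonnegative real part and values $\phi_i$ at $\sigma_i$ exists if and only if $[(\phi_i+\phi_j)/(\sigma_i+\sigma_j)]_{i,j}\succeq0$.
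\item[(c)] (Matrix Chernoff bound \cite{Tropp}) Let independent positive semidefinite $N\times N$ matrices of norm at most $\beta$ have a sum with mean $\gamma I$. Then the sum is $\succeq\gamma I/2$ with probability at least $1-Ne^{-\gamma/(8\beta)}$.
\item[(d)] (Cumulant expansion \cite{Lytova}) If $w$ is a centered scalar random variable, $Q\ge2$, and $u$ is smooth with bounded derivatives, then
\[
\Big|\Ex[wu(w)]-\sum_{k=0}^{Q-2}\frac{\cum_{k+1}(w)}{k!}\Ex u^{(k)}(w)\Big|\le(2Q)^Q\,\Ex|w|^Q\sup|u^{(Q-1)}| .
\]
\end{enumerate}
\end{lemma}

\section{Data-driven output-feedback predictive control}\label{sec:mpc}

Subsection~\ref{ssec:scheme} defines the tightening and the optimal control problem (OCP). Their guarantees are proven in Subsection~\ref{ssec:guar}. Throughout, the system belongs to $\mathbb S(n,d,T)$ and Assumption~\ref{as:noise} holds.

\subsection{Proposed MPC scheme}\label{ssec:scheme}

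We record $N$ outputs with $\nu=0$, that is, the values $z_0,\dots,z_{N-1}$. For $\eps,\delta\in(0,1/10]$, let
\[
k_0=T\lceil\log_2(1/\eps)\rceil,\qquad L=k_0\lceil2n/\eps\rceil,\qquad N'=N-L+1 .
\]
Let the rows of $U$ be an orthonormal basis of the row space of $H_L(z)$. For $s=0,\dots,L-1$, let $a_s\in\mathbb R^{N'}$ have the entries $f^\top z_s,\dots,f^\top z_{s+N'-1}$, and define
\begin{equation}\label{eq:Khat}
\hat K_s=\frac52\,U\Big(\frac{\norm{a_s}_2^2}{N'}I+\frac2{N'}a_sa_s^\top-\diag(a_s)^2\Big)U^\top .
\end{equation}
For $d=0$, the proposed tightening is
\begin{equation}\label{eq:tau0}
\hat\tau=\frac1{1-3\eps}\max_s\tr\sqrt{\hat K_s}.
\end{equation}

For $d\ge1$, this trace misses part of $\tau$. We recover the contribution of the large entries of $h$ by extrapolating the moment generating function. Let
\[
J=\lfloor(\log N)/64\rfloor,\qquad\zeta=N^{-1/4},\qquad\hat M(\sigma)=\frac1N\sum_{t=0}^{N-1}\cosh(\sigma f^\top z_t),
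\]
and let $\hat\sigma>0$ solve $\hat M(\hat\sigma)=e^J$. With $\sigma_0=J\hat\sigma/\log(1/\eps)$ and $\sigma_i=\hat\sigma(J+i)/(2J)$ for $i=1,\dots,J$, we solve the semidefinite program
\begin{equation}\label{eq:sdp}
\hat\phi=\max_{\phi_0,\dots,\phi_J}\phi_0\quad\text{s.t.}\quad
\Big[\frac{\phi_i+\phi_j}{\sigma_i+\sigma_j}\Big]_{i,j=0}^J\succeq0,\qquad
|\sigma_i\phi_i-\log\hat M(\sigma_i)|\le\zeta,\quad i=1,\dots,J .
\end{equation}
With $\lambda(x)=\log(\sinh(x)/x)$ and $\chi(x)=x-\lambda(\sigma_0x)/\sigma_0$, the tightening is
\begin{equation}\label{eq:tau1}
\hat\tau=\frac1{1-3\eps}\Big(\hat\phi+\max_s\tr\chi\big(\sqrt{\hat K_s}\big)+\sqrt{20dk_0\hat\phi/\sigma_0}\Big).
\end{equation}

The nominal predictor comes from a second, standard experiment. For this step only, we assume a known $\bar g\ge1$ with
\begin{equation}\label{eq:gbar}
\sum_{k\ge jT}\norm{G_k^\top f}_1\le2^{-j}\bar g\tau,\qquad j=1,2,\dots
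\end{equation}
Let $P=T\lceil\log_2(4\bar g/\eps)\rceil$. We apply one unit impulse every $P$ steps, $N_0=\lceil(2mP/(\eps\delta))^2\rceil$ times per input channel. Averaging the responses gives $\hat G_0,\dots,\hat G_{P-1}$. For a horizon $L_p$ and any continuous cost $J_t$, which may depend on all past measurements, the OCP at time $t$ is
\begin{subequations}\label{eq:ocp}
\begin{align}
\min_{\bar\nu}\quad&J_t(\bar\nu)\\
\text{s.t.}\quad&\bar\nu_k=\nu_{t+k}\ \ (k<0),\qquad\norm{\bar\nu_k}_\infty\le1\ \ (0\le k<L_p),\qquad\bar\nu_k=0\ \ (k\ge L_p),\label{eq:ocp_in}\\
&f^\top\sum_{i=0}^{P-1}\hat G_i\bar\nu_{k-i}+g^\top\bar\nu_k+(1+\eps)\hat\tau\le1,\qquad k=0,\dots,L_p+P-1 .\label{eq:ocp_con}
\end{align}
\end{subequations}
We apply the optimal $\bar\nu_0$ and repeat at time $t+1$.

\subsection{Theoretical guarantees}\label{ssec:guar}

We first identify the matrix that \eqref{eq:Khat} estimates. Let $\xi$ be the window $z_{[0,L-1]}$, whitened on the range of its covariance. Let $j$ index the scalar disturbance entries up to time $L-1$. Then
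\[
\xi=\sqrt3\,Vw,\qquad VV^\top=I,\qquad X_s:=f^\top z_s=\sum_jh^s_jw_j,
\]
where $h^s$ is a re-indexed copy of $h$, padded with zeros. Denote the columns of $V$ by $v_j$, and let $\pi_j=\norm{v_j}_2^2\in[0,1]$. This is the fraction of the variance of $w_j$ that can be recovered linearly from the window. The uniform law has $\cum_2=1/3$ and $\cum_4=-2/15$, so
\begin{equation}\label{eq:K}
K_s:=V\diag(h^s)^2V^\top=\frac52\Big(\Ex[X_s^2]I+2\Ex[X_s\xi]\Ex[X_s\xi]^\top-\Ex[X_s^2\xi\xi^\top]\Big).
\end{equation}
Let $I_s$ be the set of indices $j$ that belong to the times $s-k_0+1,\dots,s$.

\begin{lemma}\label{lem:trace}
Let $\chi$ be concave, nondecreasing and $1$-Lipschitz on $[0,\infty)$, with $\chi(0)=0$. Then, for every $s$,
\begin{equation}\label{eq:trace}
\sum_j\pi_j\chi(|h_j^s|)\le\tr\chi(\sqrt{K_s})\le\sum_j\chi(|h_j^s|).
\end{equation}
Moreover, some $s\in\{k_0-1,\dots,L-1\}$ satisfies
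\begin{equation}\label{eq:block}
\sum_{j\in I_s}(1-\pi_j)\le dk_0+\eps .
\end{equation}
\end{lemma}

\begin{proof}
A unit eigenvector $e$ of $K_s$ has the eigenvalue $\sum_j(e^\top v_j)^2(h^s_j)^2$, and the weights $(e^\top v_j)^2$ sum to one. Apply Jensen's inequality to the concave function $\chi(\sqrt{\cdot})$ and sum over an orthonormal eigenbasis. This gives the lower bound in \eqref{eq:trace}. By the min-max principle, the $i$-th largest eigenvalue of $K_s$ is at most the $i$-th largest $(h_j^s)^2$, which gives the upper bound.

To show \eqref{eq:block}, write $z_{[0,L-1]}=\mathcal Ox_0+\mathcal Tw_{[0,L-1]}$ with the block Toeplitz matrix $\mathcal T$. Let $r'=\rank\Psi$, and choose a nonsingular $r'\times r'$ submatrix $\Psi'(q)=F'+qC'(I-qA)^{-1}E'$. Then
\[
\det(I-qA)\det\Psi'(q)=\det\begin{bmatrix}I-qA&-qE'\\C'&F'\end{bmatrix}
\]
is a nonzero polynomial of degree at most $n$. So $\det\Psi'$ vanishes at $q=0$ to order at most $n$. By the Smith form over the formal power series, multiplication by $\Psi'$ modulo $q^L$ has a kernel of dimension at most $n$. Hence $\rank\mathcal T\ge r'L-n$.

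The matrix $V^\top V$ has diagonal $\pi_j$ and projects orthogonally onto the coefficient sequences of the functionals $\eta^\top z_{[0,L-1]}$. Those with $\eta^\top\mathcal O=0$ are supported on the times $0,\dots,L-1$ and span a space of dimension at least $r'L-2n$. Therefore, the sum of $1-\pi_j$ over these times is at most $dL+2n$. One of the $L/k_0\ge2n/\eps$ consecutive blocks of length $k_0$ satisfies \eqref{eq:block}.
\end{proof}

Next, we control the sampling error. Let
\[
M(\sigma)=\Ex\cosh(\sigma X_0),\qquad\Lambda(\sigma)=\log M(\sigma)=\sum_j\lambda(\sigma|h^0_j|),\qquad\phi(\sigma)=\Lambda(\sigma)/\sigma\le\tau .
\]
The product formula for $\sinh$ gives
\begin{equation}\label{eq:prod}
\lambda(x)=\sum_{k\ge1}\log\big(1+x^2/(\pi k)^2\big).
\end{equation}
Thus $\lambda(\sqrt{\cdot})$ is concave and vanishes at zero, which implies
\begin{equation}\label{eq:conc}
\Lambda(a\sigma)\le a^2\Lambda(\sigma)\quad(a\ge1),\qquad\lambda(\sigma\norm h_2)\le\Lambda(\sigma).
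\end{equation}
From now on, we assume, for a sufficiently large $c_0$,
\begin{equation}\label{eq:N}
N\ge\big(nT/(\eps\delta)\big)^{c_0}.
\end{equation}

\begin{lemma}\label{lem:conc}
Let $\sigma^\ast>0$ solve $M(\sigma^\ast)=2e^J$. With probability at least $1-\delta$,
\begin{align}
\big|\tr\chi\big(\sqrt{\hat K_s}\big)-\tr\chi(\sqrt{K_s})\big|&\le\eps\tau&&\text{for all $s$ and all $1$-Lipschitz $\chi$},\label{eq:ev1}\\
|\hat M(\sigma)-M(\sigma)|&\le\zeta&&\text{for all }\sigma\in[0,\sigma^\ast].\label{eq:ev2}
\end{align}
\end{lemma}

\begin{proof}
Let $\rho_1,\dots,\rho_{n+L}$ be the eigenvalues of $A$, completed by zeros. Up to a time shift, each entry of the transfer function from $w$ to $\eta^\top z_{[t,t+L-1]}$ has the form $b(q)/\prod_i(1-\rho_iq)$ with $\deg b<n+L$. These functions have an orthonormal basis whose $i$-th element has squared modulus
\[
\frac{1-|\rho_i|^2}{|1-\rho_iq|^2}\le\frac{1+|\rho_i|}{1-|\rho_i|}
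\]
on the unit circle \cite{Ninness}. The sum of these bounds is at most $\Theta=L+4nT$. By the Cauchy--Schwarz inequality, the linear map from $w$ to the sequence $(\eta^\top z_{[t,t+L-1]})_t$ therefore has squared $\ell_2$-gain at most
\begin{equation}\label{eq:gain}
3\Theta\operatorname{Var}(\eta^\top z_{[0,L-1]}).
\end{equation}

Consider the time average of a product of two or four entries of the whitened window. Its gradient with respect to $w$ has at most four terms. Each is $1/N'$ times the adjoint of a map as in \eqref{eq:gain}, applied to the sequence of products of the other factors. The sixth moments of the entries are $O(1)$, so the average has variance $O(\Theta/N)$ by Lemma~\ref{lem:tools}(a). By Markov's inequality, the empirical second and fourth moment tensors are within $\zeta$ of their means in Frobenius norm, except with probability $O((nL)^4\Theta N^{-1/2})\le\delta/2$.

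Let $\Xi$ collect the whitened windows. Almost surely, it has the same row space as $H_L(z)$. The spectrum of $\hat K_s$ does not depend on the choice of $U$, so we may take $U=(\Xi\Xi^\top)^{-1/2}\Xi$. Since $X_s=\eta^\top\xi$ for some $\eta$ with $\norm\eta_2\le\tau$, a comparison of \eqref{eq:Khat} and \eqref{eq:K} gives $\norm{\hat K_s-K_s}_2=O(\zeta\tau^2)$. By Weyl's inequality, the left-hand side of \eqref{eq:ev1} is $O(nL\sqrt\zeta\,\tau)$, which is at most $\eps\tau$ by \eqref{eq:N}.

For $\sigma\le\sigma^\ast$, \eqref{eq:conc} yields $\sigma\norm h_2=O(J)$ and $M(4\sigma)\le(2e^J)^{16}=O(N^{1/4})$. The derivative $\hat M'(\sigma)$ is the time average of $X_t\sinh(\sigma X_t)$, and the derivative of $x\sinh(\sigma x)$ in $x$ is at most $e^{2\sigma|x|}$ in modulus. Lemma~\ref{lem:tools}(a) and \eqref{eq:gain} give $\operatorname{Var}\hat M'(\sigma)\le2\Theta\norm h_2^2M(4\sigma)/N$. Hence
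\[
\Ex\sup_{[0,\sigma^\ast]}|\hat M-M|\le\int_0^{\sigma^\ast}\Ex|\hat M'-M'|\,d\sigma=O\big(J\sqrt\Theta N^{-3/8}\big).
\]
So \eqref{eq:ev2} fails with probability $O(J\sqrt\Theta N^{-1/8})\le\delta/2$.
\end{proof}

The data determine $\phi$ directly only up to $\hat\sigma$. Because $\phi$ is positive real, they also determine it at the much larger argument $\sigma_0$.

\begin{lemma}\label{lem:pick}
If \eqref{eq:ev2} holds, then \eqref{eq:sdp} is feasible, and
\[
\phi(\sigma_0)\le\hat\phi\le\Big(\frac{1+3\eps}{1-3\eps}\Big)^2\phi(\sigma_0),\qquad\frac1{\sigma_0}\le\frac{\tau\log(1/\eps)}{J(J-1)} .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:N}, we have $J\ge5$ and $\sigma_0>\hat\sigma$. By \eqref{eq:ev2}, $\hat\sigma\le\sigma^\ast$. Since $M,\hat M\ge1$, it follows that $|\log\hat M-\Lambda|\le\zeta$ on $[0,\hat\sigma]$. Thus $\tau\hat\sigma\ge\Lambda(\hat\sigma)\ge J-1$, which proves the last claim. By \eqref{eq:conc}, also $\Lambda(\sigma_i)\ge(J-1)/4\ge1$ for $i\ge1$.

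The identity $\sigma^{-1}\log(1+a\sigma^2)=\int_0^a(\sigma^{-1}+u\sigma)^{-1}du$ and \eqref{eq:prod} show that $\phi$ is analytic with positive real part on $\operatorname{Re}\sigma>0$. By Lemma~\ref{lem:tools}(b), its values are feasible in \eqref{eq:sdp}, so $\phi(\sigma_0)\le\hat\phi$.

Conversely, any feasible point is interpolated by an analytic $\tilde\phi$ with nonnegative real part. The real part is positive because $\tilde\phi(\sigma_1)>0$. With principal roots,
\[
R=\big(\phi^{1/2}-\tilde\phi^{1/2}\big)\big/\big(\phi^{1/2}+\tilde\phi^{1/2}\big)
\]
satisfies $|R|\le1$ on the half-plane, and $|R(\sigma_i)|\le2\zeta/\Lambda(\sigma_i)\le2\zeta$ for $i\ge1$. Let $b_i(\sigma)=(\sigma-\sigma_i)/(\sigma+\sigma_i)$ and
\[
R_1=\sum_{i=1}^JR(\sigma_i)\prod_{j\ge1,\,j\ne i}\frac{b_j}{b_j(\sigma_i)} .
\]
As $|b_j|\le1$ and $|b_j(\sigma_i)|\ge|i-j|/(4J)$, we obtain
\[
|R_1|\le2\zeta\sum_{i=1}^J\frac{(4J)^{J-1}}{(i-1)!\,(J-i)!}\le2\zeta(8e)^J\le2N^{-1/5}\le\eps .
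\]
The function $R-R_1$ vanishes at $\sigma_1,\dots,\sigma_J$. By the Schwarz lemma, $|R-R_1|\le2\prod_{i\ge1}|b_i|$. Since $0<b_i(\sigma_0)\le e^{-\hat\sigma/\sigma_0}$, this product is at most $\eps$ at $\sigma_0$. Hence $|R(\sigma_0)|\le3\eps$, which gives the upper bound on $\hat\phi$.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{th:upper}
There is an absolute constant $c_0$ with the following property. Let the system belong to $\mathbb S(n,d,T)$, let $\eps,\delta\in(0,1/10]$, and suppose that Assumption~\ref{as:noise} and \eqref{eq:N} hold. Then, with probability at least $1-\delta$, the tightening \eqref{eq:tau0} for $d=0$, or \eqref{eq:tau1} for $d\ge1$, satisfies
\begin{equation}\label{eq:kappa}
\tau\le\hat\tau\le\kappa\tau,\qquad\kappa=1+c_0\eps+c_0\log(1/\eps)\frac{\sqrt{dT}}{\log N}.
\end{equation}
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:conc}. If $d=0$, we set $\chi(x)=x$ and read $\hat\phi$ and $\phi(\sigma_0)$ as zero. In both cases $\chi$ is admissible in Lemma~\ref{lem:trace}, because $\lambda$ is convex with $0\le\lambda'\le1$ on $[0,\infty)$. For every $s$, we have $\tau=\phi(\sigma_0)+\sum_j\chi(|h^s_j|)$. By \eqref{eq:trace} and \eqref{eq:settle},
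\begin{equation}\label{eq:gap}
0\le\tau-\phi(\sigma_0)-\tr\chi(\sqrt{K_s})\le\eps\tau+\sum_{j\in I_s}(1-\pi_j)\chi(|h_j^s|).
\end{equation}
Take $s$ from \eqref{eq:block}. If $d=0$, the last sum is at most $\eps\tau$.

If $d\ge1$, we use the inequality $(x-\lambda(x))^2\le10\lambda(x)$ for $x\ge0$. For $x\le2$, it follows from $\lambda(x)\ge\log(1+x^2/6)\ge x^2/10$. For $x\ge2$, convexity gives $\lambda(x)\ge x/5$, while $x-\lambda(x)\le\log(1+2x)\le\sqrt{2x}$. Consequently, $\sum_j\chi(|h^s_j|)^2\le10\phi(\sigma_0)/\sigma_0$. By \eqref{eq:block} and the Cauchy--Schwarz inequality, the last sum in \eqref{eq:gap} is at most $\sqrt{20dk_0\phi(\sigma_0)/\sigma_0}$.

In both cases, \eqref{eq:ev1} and $\phi(\sigma_0)\le\hat\phi$ now give $\tau\le\hat\tau$. For the other direction, the first inequality in \eqref{eq:gap}, \eqref{eq:ev1} and Lemma~\ref{lem:pick} give
\[
\hat\phi+\max_s\tr\chi\big(\sqrt{\hat K_s}\big)\le(1+O(\eps))\tau .
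\]
By Lemma~\ref{lem:pick}, the last term in \eqref{eq:tau1} is $O(\tau\log(1/\eps)\sqrt{dT}/J)$.
\end{proof}

\begin{remark}
For $d=0$, the uniform law can be replaced by any known symmetric law on $[-1,1]$ with $\cum_4\ne0$ and a finite Poincar\'e constant. The factor $5/2$ in \eqref{eq:Khat} then becomes $-\cum_2/\cum_4$, and $c_0$ depends on the law. The proof is unchanged.
\end{remark}

The next result transfers the bound to the closed loop. Part (ii) says that the scheme is no more restrictive than a model-based tube with the same feedback and a disturbance bound enlarged by the factor $(1+2\eps)\kappa$.

\begin{theorem}\label{th:mpc}
Suppose that the hypotheses of Theorem~\ref{th:upper} and \eqref{eq:gbar} hold. With probability at least $1-2\delta$ over the two experiments, the following is true.
\begin{enumerate}
\item[(i)] If \eqref{eq:ocp} is feasible when the loop is closed, then it remains feasible and \eqref{eq:con} holds from then on, for every disturbance sequence in $[-1,1]^r$.
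\item[(ii)] Let $\bar\nu$ satisfy \eqref{eq:ocp_in}. If it ensures \eqref{eq:con} from time $t$ on for all past and future disturbances with $\norm{w_k}_\infty\le(1+2\eps)\kappa$, then it is feasible in \eqref{eq:ocp}.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $\hat G_k=0$ for $k\ge P$. We first bound $\sum_k\norm{(G_k-\hat G_k)^\top f}_1$. By \eqref{eq:gbar}, truncation contributes at most $\eps\tau/4$. The tails of the impulses that spill into later periods contribute, after averaging, at most the same amount. Each of the $mP$ estimated entries also contains an average of $N_0$ distinct samples of $f^\top z$, whose variance is at most $\tau^2/N_0$ by Young's inequality. By Markov's inequality, these terms sum in modulus to at most $\eps\tau/2$ with probability at least $1-\delta$.

On this event, the predicted and the true undisturbed value of $f^\top y$ differ by at most $\eps\tau$ for all admissible inputs. Suppose that also \eqref{eq:kappa} holds. The last constraint in \eqref{eq:ocp_con} reads $(1+\eps)\hat\tau\le1$, so \eqref{eq:ocp_con} extends to all $k\ge0$. The shifted solution is thus feasible at time $t+1$. Since $(1+\eps)\hat\tau\ge\tau+\eps\tau$, the constraint for $k=0$ implies \eqref{eq:con}, which shows (i). In (ii), the undisturbed trajectory has a margin of at least $(1+2\eps)\kappa\tau\ge(1+\eps)\hat\tau+\eps\tau$, so \eqref{eq:ocp_con} holds.
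\end{proof}

\section{Lower bounds on the conservatism}\label{sec:lower}

In this section, we show that the dependence of \eqref{eq:kappa} on $d$ and $N$ is optimal for fixed $T$, and that polynomial sample size ends at $d=0$. The two claims are proven in Subsections~\ref{ssec:many} and~\ref{ssec:one}.

\begin{theorem}\label{th:lower}
Suppose that Assumption~\ref{as:noise} holds. There is an absolute constant $c>0$ such that
\begin{enumerate}
\item[(i)] $\kappa^\ast(n,d,T,N)\ge c\sqrt d/\log N$ for all $n\ge1$, $d\ge0$, $T\ge2$ and $N\ge2$;
\item[(ii)] $\displaystyle\kappa^\ast(n,1,n+1,N)\ge c\exp\Big(\frac{c\log^3n}{\log^2N\,\log\log n}\Big)$ for all $N\ge n\ge3$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{th:upper}, part (i) shows that $\kappa^\ast$ is of order $1+\sqrt d/\log N$ for fixed $T\ge2$ and $N\ge(100nT)^{c_0}$. By part (ii), $N=n^a$ samples, for fixed $a\ge1$, leave a conservatism of at least $c\,n^{c/(a^2\log\log n)}$, which is unbounded in $n$.

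Both proofs construct two systems with the same $G_k$ and with tightenings $\tau<\tau'$, for which the laws of $z_{[0,N-1]}$ have total variation distance below $1/2$. Whatever inputs are chosen, $\hat\tau$ is then the same randomized function of $z_{[0,N-1]}$ for both systems. The intervals $[\tau,\kappa\tau]$ and $[\tau',\kappa\tau']$ must therefore intersect, so $\kappa^\ast\ge\tau'/\tau$. We take $m=p=1$, $f=1$ and $g=0$.

\subsection{Many excess channels}\label{ssec:many}

\begin{proof}[Proof of Theorem~\ref{th:lower}(i)]
We use the first-order systems $y_t=\nu_{t-1}+h^\top w_{t-1}$ with $h\in\mathbb R^{d+1}$. Let $\ell=\lceil c_1\log N\rceil$ with large $c_1$. Since $\kappa^\ast\ge1$, we may assume $d\ge c_2\ell^2$ with large $c_2$.

We deform $h$ while keeping its even power sums fixed. Let $\mathbb X=\{0,2,3\}\cup\{1,4,9,\dots,\ell^2\}$, $\mu_0=\lceil d/2\rceil$, and $\mu_x=\lceil\ell^2/x^2\rceil$ for $x\in\mathbb X\setminus\{0\}$. Consider the differential equation in $\theta$
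\begin{equation}\label{eq:flow}
\mu_x\dot u_x=\ell^2\frac{\omega_x}{\omega_0},\qquad\omega_x=\prod_{x'\in\mathbb X\setminus\{x\}}\frac1{u_x-u_{x'}},\qquad u_x(0)=x .
\end{equation}
The sum $\sum_x\omega_xu_x^{k-1}$ is a divided difference of order $\ell+2$ of a monomial. It vanishes for $1\le k\le\ell$, so $\sum_x\mu_xu_x^k$ is constant for these $k$. At $\theta=0$,
\[
\Big|\frac{\omega_x}{\omega_0}\Big|=\frac{2(\ell!)^2}{(\ell-j)!(\ell+j)!}\cdot\frac6{(x-2)(x-3)}\quad(x=j^2\ge1),\qquad
\Big|\frac{\omega_x}{\omega_0}\Big|=\frac6x\prod_{j=1}^\ell\frac{j^2}{|j^2-x|}\quad(x=2,3).
\]
Both expressions are $O(x^{-2})$. As long as all $|u_x-x|\le1/4$, each $\omega_x$ changes only by a bounded factor, because $\sum_{x'\ne x}|x-x'|^{-1}=O(1)$ uniformly in $x$. In this region, all $\dot u_x$ are therefore $O(1)$. So the solution of \eqref{eq:flow} exists and stays in the region up to an absolute time $\theta_0>0$. Moreover, $u_0(\theta)=\theta\ell^2/\mu_0$.

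Let $h(\theta)$ consist of $\ell$ ones, of $\mu_x$ copies of $\sqrt{u_x(\theta)}/(2\ell)$ for each $x\in\mathbb X$, and of zeros. This fits into $\mu_0+O(\ell^2)\le d+1$ entries, all in $[0,1]$. We obtain
\[
\tau=\norm{h(0)}_1=O(\ell),\qquad\tau'=\norm{h(\theta_0)}_1\ge\tfrac12\sqrt{\theta_0\mu_0}=\Omega(\sqrt d).
\]
The sums $\sum_jh_j^{2k}$ agree for $k\le\ell$. In particular, $\norm h_2^2=O(\ell)$ for both vectors.

The characteristic function of $h^\top w$ is $\prod_j\sinc(h_j\omega)$. For $|\omega|\le1$, its logarithm is $-\sum_{k\ge1}\alpha_k(\omega/\pi)^{2k}\sum_jh_j^{2k}$ with $0<\alpha_k\le2$. On this range, the two characteristic functions thus differ by $O(\ell\pi^{-2\ell})$. For $|\omega|>1$, the $\ell$ ones bound both in modulus by $(\sin1)^{\ell-2}\omega^{-2}$. By Fourier inversion, the densities differ uniformly by $O(e^{-\Omega(\ell)})$.

The first density is supported on $[-\tau,\tau]$. Integrating the positive part of the difference shows that the total variation distance is $O(\ell e^{-\Omega(\ell)})$ per sample. The $N$ samples are independent, so the total distance is below $1/2$ for large $c_1$.
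\end{proof}

\begin{remark}
These systems also have the form used in \cite{Kloeppelt} with a known disturbance bound: take $A=0$, $E=I$, $C=h^\top$ and $CB=1$. Adding $p-1$ decoupled, measured states gives $n$ states, $p$ outputs and $d=n-p$. An arbitrarily small perturbation of $(A,B,C)$ makes this realization minimal. Since the inputs are bounded, it changes $\tau$ and the law of $N$ samples arbitrarily little.
\end{remark}

\subsection{One excess channel}\label{ssec:one}

We now hide a phase from all moments of low order. The phase has a small effect on the $\ell_1$-norm, which we amplify by repeating the construction on many time scales.

\begin{proof}[Proof of Theorem~\ref{th:lower}(ii)]
Since $\kappa^\ast\ge1$, we may assume that $n$ is large and that $\log N\le\log^2n$. Let
\[
\ell=\lceil\log N\rceil,\qquad Q=4\lceil4\ell/\log n\rceil=O(\log n),\qquad\beta=n^{-1/3}.
\]

\emph{Step 1: the two systems.} For $1/n\le b\le1$, let $W_b$ be the probability distribution on $\mathbb Z$ proportional to $\sinc^{8\ell}(bk/(8\ell))$. Its Fourier transform is supported on $[-b,b]$ modulo $2\pi$. From $|\sinc x|\le1/|x|$, its mass outside $|k|\le R_b:=\lceil8e\ell/b\rceil$ is $O(N^{-7})$. For $\theta\in[0,\pi/Q]$, let
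\[
a_k^\theta=W_{1/Q^2}(k)\cos(2\pi k/Q+\theta).
\]
Because of its Fourier support, $W_{1/Q^2}$ gives mass $1/Q$ to each residue class modulo $Q$. Summing over the classes yields
\begin{equation}\label{eq:base}
\norm{a^0}_1=\frac2Q\cot\frac\pi Q\ge\frac12,\qquad\norm{a^{\pi/Q}}_1=\frac{\norm{a^0}_1}{\cos(\pi/Q)} .
\end{equation}
Let $b_0=2R_\beta+1\le\sqrt n$ and $b_1=2R_{1/Q^2}+1\le\log^5n$. Set $\mu=\lfloor\log\sqrt n/\log b_1\rfloor$, so that $\mu=\Omega(\log n/\log\log n)$. Define $h^\theta\in\ell_1(\mathbb Z)$ through its Fourier transform
\[
\widehat{h^\theta}(\omega)=\widehat{W_\beta}(\omega)\prod_{i=0}^{\mu-1}\widehat{a^\theta}(b_0b_1^i\omega).
\]
Let $\bar h^\theta$ be the same convolution with $W_\beta$ and $a^\theta$ truncated at $R_\beta$ and $R_{1/Q^2}$. Then $\norm{h^\theta-\bar h^\theta}_1\le N^{-6}$, and $\bar h^\theta$ is supported on $b_0b_1^\mu\le n$ consecutive integers. Each of them has a unique mixed-radix expansion, so the $\ell_1$-norms of the truncated factors multiply. Thus $\norm{\bar h^\theta}_1=\norm{a^\theta}_1^\mu+O(N^{-6})$.

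Shift both sequences so that $\bar h^\theta$ is supported in $\{1,\dots,n\}$, and consider
\begin{equation}\label{eq:delay}
y_t=\nu_{t-n}+\sum_{k=1}^n\bar h_k^\theta w_{t-k,1}+\frac1nw_{t,2}.
\end{equation}
This is a controllable and observable delay line in $\mathbb S(n,1,n+1)$. Let $\tau$ and $\tau'$ belong to $\theta=0$ and $\theta=\pi/Q$. From \eqref{eq:base} and $\norm{a^0}_1^\mu\ge n^{-1/2}$, we get
\[
\tau'/\tau\ge\tfrac12\cos(\pi/Q)^{-\mu}\ge\tfrac12e^{\mu/Q^2}.
\]
As $Q=O(\log N/\log n)$, this is the claimed ratio. It remains to show that the total variation distance is $o(1)$ as $n\to\infty$.

\emph{Step 2: matching moments.} The transform $\widehat{a^\theta}$ is supported within $Q^{-2}$ of $\pm2\pi/Q$, where it equals $e^{\pm\mathrm i\theta}\widehat{a^0}$. Suppose that $k<Q$ frequencies from this support sum to zero modulo $2\pi$. Then their signs sum to a multiple of $Q$, and hence to zero. It follows that $\prod_{j=1}^k\widehat{h^\theta}(\omega_j)$ does not depend on $\theta$ whenever $\sum_j\omega_j\in2\pi\mathbb Z$.

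Let $v_s=(h^\theta_{t-s})_{t=0}^{N-1}$ for $s\in\mathbb Z$, and let a dot denote the derivative in $\theta$. By Fourier inversion,
\begin{equation}\label{eq:match}
\sum_sv_s^{\otimes k}\ \text{ does not depend on $\theta$ for }k<Q .
\end{equation}
Let $\Sigma=\sum_sv_sv_s^\top+N^{-12}I\preceq2I$, and write $|v|^2=v^\top\Sigma^{-1}v$. For any $\eta\in\mathbb R^N$, the sequence $(\eta^\top v_s)_s$ has its spectrum in $[-\beta,\beta]$. By the Cauchy--Schwarz inequality, $(\eta^\top v_s)^2\le\beta\,\eta^\top\Sigma\eta$. Moreover, $|\partial_\theta\widehat{h^\theta}|\le\mu|\widehat{h^\theta}|$ gives $\sum_s\dot v_s\dot v_s^\top\preceq\mu^2\Sigma$. Therefore,
\begin{equation}\label{eq:lev}
|v_s|^2\le\beta,\qquad\sum_s|v_s|^2\le N,\qquad\sum_s|\dot v_s|^2\le\mu^2N .
\end{equation}

\emph{Step 3: a Gaussian component.} Let $\gamma=1/\ell$. The uniform law is a mixture in which $\mathcal N(0,\gamma^2)$, conditioned on $[-1,1]$, has weight $\gamma$. Dropping the conditioning defines a symmetric variable $\tilde w$ with $\Ex|\tilde w|^Q\le2$. Replacing the at most $2N$ relevant variables $w_{t,1}$ by independent copies of $\tilde w$ costs $O(Ne^{-\ell^2/2})=o(1)$ in total variation.

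Next, we replace $\bar h^\theta$ by $h^\theta$ and add $N^{-6}\Gamma$, where $\Gamma$ is an independent standard Gaussian vector. This moves $z_{[0,N-1]}$ by a vector of expected $\ell_1$-norm $O(N^{-5})$ that is independent of the sensor noise. A shift by a vector $e$ changes the law of the sensor noise in \eqref{eq:delay} by at most $n\norm e_1$, so this step also costs $o(1)$. Adding the same independent noise to two vectors cannot increase their distance. It therefore suffices to compare the laws of $X+N^{-6}\Gamma$, where $X=\sum_sv_s\tilde w_s$.

\emph{Step 4: interpolation in $\theta$.} Fix a Borel set $\mathbb A\subseteq\mathbb R^N$, and let
\[
\Phi(x)=\mathbb P(x+N^{-6}\Gamma\in\mathbb A),\qquad u_s(a)=\Ex\big[\dot v_s^\top\nabla\Phi(X-v_s\tilde w_s+av_s)\big].
\]
All derivatives of $\Phi$ are bounded, and $\frac d{d\theta}\Ex\Phi(X)=\sum_s\Ex[\tilde w_su_s(\tilde w_s)]$. We apply Lemma~\ref{lem:tools}(d) to each summand. For $k\le Q-2$, \eqref{eq:match} gives
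\[
\sum_s\Ex u_s^{(k)}(\tilde w_s)=\frac1{k+1}\Big\langle\Ex\nabla^{k+1}\Phi(X),\ \frac d{d\theta}\sum_sv_s^{\otimes(k+1)}\Big\rangle=0 .
\]
Only the remainders are left.

To bound them, let $e_j\in\{0,1\}$ indicate that $\tilde w_j$ is drawn from the Gaussian component. Condition on all $e_j$ and on the values of the non-Gaussian variables. Then $X-v_s\tilde w_s+N^{-6}\Gamma$ is Gaussian with covariance
\[
\Sigma_s=\gamma^2\sum_{j\ne s}e_jv_jv_j^\top+N^{-12}I\succeq\tfrac12N^{-12}\Sigma .
\]
The matrix $\sum_je_jv_jv_j^\top+\gamma N^{-12}I$ has mean $\gamma\Sigma$. We whiten it by $\Sigma$, split its constant term into pieces of norm at most $\beta$, and apply Lemma~\ref{lem:tools}(c) using \eqref{eq:lev}. Except with probability $Ne^{-\gamma/(8\beta)}$, this gives
\[
\Sigma_s\succeq\gamma^2(\gamma/2-\beta)\Sigma\succeq\tfrac14\gamma^3\Sigma .
\]
Differentiating the $\mathcal N(x,\Sigma_s)$-probability of a set in $x$ along $Q$ directions of unit $\Sigma_s^{-1}$-norm gives at most $\sqrt{Q!}$ in modulus, since this bounds the $L_2$-norm of the corresponding Hermite polynomial. Hence
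\[
\sup|u_s^{(Q-1)}|\le\sqrt{Q!}\,|\dot v_s|\,|v_s|^{Q-1}\Big((4\ell^3)^{Q/2}+Ne^{-\gamma/(8\beta)}(2N^{12})^{Q/2}\Big).
\]
The second term in the bracket is below one, because $\gamma/\beta=n^{1/3}/\ell$ and $Q\ell=O(\log^3n)$. Summing over $s$ with \eqref{eq:lev}, and using $n^{Q/8}\ge N^2$, we obtain
\[
\Big|\frac d{d\theta}\Ex\Phi(X)\Big|\le(\log n)^{O(Q)}\mu N\beta^{Q/2-1}\le\mu Nn^{1/3-Q/8}\le\frac{\mu n^{1/3}}N=o(1).
\]
This bound is uniform in $\mathbb A$ and $\theta$, which completes the proof.
\end{proof}

\begin{remark}
The lower bounds are not specific to MPC. In both constructions, an input acts on one later output, whose disturbance term depends only on entries of $w$ not yet observed. Scale the disturbances so that $\tau'\le1$. An input $\nu_t$ then guarantees \eqref{eq:con} for that output exactly if $1-\nu_t\ge\tau$. Thus any controller, including a nonlinear or adaptive one, defines a tightening $\hat\tau=1-\nu_t$. Theorem~\ref{th:lower} applies to it, with $N$ counting offline and online samples.
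\end{remark}

For a bounded number $r$ of channels, quasi-polynomially many samples do give a constant factor. In particular, $\exp(O(\log^2n))$ samples suffice for all systems of the form \eqref{eq:delay}.

\begin{proposition}\label{prop:quasi}
Suppose that Assumption~\ref{as:noise} and \eqref{eq:settle} hold and that $r$ and $T$ are known. From $N=(2rT)^{O(\log2T)}$ samples, one can compute $\hat\tau$ such that $\tau\le\hat\tau\le4r\tau$ with probability at least $3/4$.
\end{proposition}

\begin{proof}
Let $l=\lceil\log_2(3T)\rceil$, $X_t=f^\top z_t$, and $h_k=0$ for $k<0$. For $\mathbf k\in\{0,\dots,T-1\}^l$, the joint cumulant of $X_{k_1},X_{k_1},\dots,X_{k_l},X_{k_l}$ equals $\cum_{2l}\cdot\,m_{\mathbf k}$, where
\[
m_{\mathbf k}=\sum_{i=1}^r\sum_{s\in\mathbb Z}\prod_{j=1}^lh_{k_j-s,i}^2 .
\]
The cumulants of the uniform law are known and satisfy $|\cum_{2l}|\ge2/15$. For $S=\sum_{\mathbf k}\sqrt{m_{\mathbf k}}$, keeping one term of $m_{\mathbf k}$ gives a lower bound, and subadditivity of the root gives an upper bound:
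\[
\Big(\frac\tau{2r}\Big)^l\le\max_i\Big(\sum_{k=0}^{T-1}|h_{k,i}|\Big)^l\le S\le\sum_{i,s}\Big(\sum_{k=0}^{T-1}|h_{k-s,i}|\Big)^l\le T\tau^l .
\]
Both $|X_t|$ and the $\ell_2$-gain from $w$ to $X$ are at most $\tau$. By Lemma~\ref{lem:tools}(a), an empirical moment of order $j\le2l$ has variance $O(j^2\tau^{2j}/N)$. We insert these moments into the moment-cumulant formula and replace negative estimates of $m_{\mathbf k}$ by zero. The resulting $\hat S$ satisfies
\[
\Ex|\hat S-S|\le T^l(2l)^{O(l)}\tau^lN^{-1/4}\le S/8 .
\]
With probability at least $3/4$, we thus have $S\le2\hat S\le3S$, and $\hat\tau=2r(2\hat S)^{1/l}$ has the claimed property.
\end{proof}

\section{Example}\label{sec:example}

We evaluate the trace formula in closed form, with exact moments, for $z_t=w_t+bw_{t-1}$ with $b\ge1$ and $f=1$. Here $d=0$ and $\tau=1+b$, and no stable causal filter recovers $w$ from $z$. The window map has a one-dimensional kernel, spanned by $((-b)^i)_{i=0}^L$. With $S=\sum_{i=0}^Lb^{2i}$, the matrix $K_0$ has rank at most two, and
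\[
\tr\sqrt{K_0}=\Big(1+b^2-\frac{2b^2}S+2b\sqrt{1-\frac{1+b^2}S}\Big)^{1/2}.
\]
For $b=2$, the depths $L=1,2,3,4$ give $1.844$, $2.848$, $2.964$ and $2.991$, compared with $\tau=3$. For $b=1$, the zero lies on the unit circle, and the value is $1+\sqrt{(L-1)/(L+1)}$. It approaches $\tau=2$ at the rate $1/L$, in line with the choice of $L$ in Subsection~\ref{ssec:scheme}.

\section{Conclusion}\label{sec:conclusion}

We studied how closely a robust constraint tightening can be bounded from input-output data, for a fixed pre-stabilizing feedback, known bounds on dimensions, excess and settling time, and uniform disturbances during the experiment. Without excess channels, a trace formula on the Hankel matrix attains the model-based tightening up to a factor $1+\eps$ with polynomially many samples. One excess channel rules out polynomial sample size in the worst case. For a fixed settling time and $N$ above a polynomial threshold, the optimal conservatism is of order $1+\sqrt d/\log N$.

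The exponent in \eqref{eq:N} is large and has not been optimized. For two channels and one output, a gap remains between $\exp((\log n)^{3/2-o(1)})$ and $\exp(O(\log^2n))$ samples. Unknown disturbance laws and the joint design of the feedback and the tightening are also left open.

\end{document}
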